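\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{defn}{Definition}
\newtheorem{assum}{Assumption}
\newtheorem{problem}{Problem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\KL}{\mathrm{KL}}
\DeclareMathOperator{\dist}{dist}

\title{How Risk-Averse Shortest Path Costs Grow\\ with the Size of the Map}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how the optimal cost of a stochastic shortest path problem with a nested coherent risk objective depends on the size of the map. For a rover with finitely many noisy moves that crosses a grid of side $N$, in any dimension, we identify four regimes that can be read off from a single step. If the outcomes of each move span the space, the cost under entropic value-at-risk (EVaR) is always $\Theta(N)$, $\Theta(N^2)$, $e^{\Theta(N)}$, or infinite. Under conditional value-at-risk (CVaR), in contrast, $\Theta(N^k)$ occurs for every real $k>2$, already in the plane. We find the confidence levels that separate the regimes and the limit shape in the linear regime. Under nondegeneracy conditions, we also find the exact exponential rate and the exact scaling limit in the EVaR critical window. For the textbook $0.8/0.1/0.1$ grid world at level $0.3$, the CVaR cost is linear in $N$, whereas the EVaR cost is $(3.06\ldots)^{N+o(N)}$.
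\end{abstract}

\section{Introduction}

In a stochastic shortest path (SSP) problem~\cite{BT}, an agent with uncertain motion pays for each step until it reaches a goal. Ahmadi, Dixit, Burdick, and Ames~\cite{ADBA} replaced the expected total cost by a nested coherent risk functional~\cite{Rus}. They computed its CVaR and EVaR values for a rover crossing grids of $20$, $100$, and $200$ cells from corner to corner, at confidence levels $0.3$ and $0.7$.

Real maps are much larger, so one would like to know how these values scale. The answer is not evident. A nested risk measure lets an adversary distort the law of every step, and no discount factor limits the accumulated effect. A confidence level that seems reasonable on a small map may make a large one practically impassable.

Earlier work on nested total risk concerns a fixed model. \c{C}avu\c{s} and Ruszczy\'nski~\cite{CR} gave a risk-transience condition that ensures finite values. Su, Grand-Cl\'ement, and Petrik~\cite[Proposition C.1]{SGP} showed that ordinary transience does not suffice, contrary to the bound stated in~\cite{ADBA}; we do not use that bound. Gagne and Dayan~\cite{GD} observed numerically that nested CVaR can be very conservative in a grid world.

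Growth rates have been studied for risk-neutral models. Br\'azdil \textit{et al.}~\cite{BCKNV} proved, by a separating hyperplane criterion, that the expected termination time of a strongly connected Markov decision process (MDP) with counters is linear or at least quadratic (see~\cite{Ajd} for recent work on polynomial growth). That model has one player and stops when \emph{some} counter becomes negative. Ours has a controller and an adversary, and \emph{all} coordinates must be small at once. Directional drift criteria of this kind go back to approachability~\cite{Bla} and queueing stability~\cite{TE}. Critically loaded queues are known to collapse to a one-dimensional diffusion under a \emph{complete resource pooling} hypothesis~\cite{HL,Sto}. Driftless reflected walks in a quadrant, on the other hand, have continuously varying exponents~\cite{VW,AIM,PW}.

In this paper, we divide grid models into four regimes for an arbitrary coherent risk measure (Theorem~\ref{thm:regimes}). Our main results concern the critical regime. We prove that EVaR \emph{forces} a local form of resource pooling, so that its critical cost is $\Theta(N^2)$ in every dimension, for every set of moves whose outcomes each span the space (Theorem~\ref{thm:quadratic}). We then compute the limit of the whole value function in a window of width $1/N$ around a nondegenerate critical level (Theorem~\ref{thm:window}). CVaR has no universal critical exponent (Theorem~\ref{thm:cvar}). To our knowledge, these are the first growth laws for nested risk in the size of the map.

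Section II fixes the model, and Section III states the problem and the regimes. Section IV treats general coherent risk measures and Section V the critical regime. Section VI works out a rover example, and Section VII concludes.

\textbf{Notation:} We write $|\cdot|$ for the Euclidean norm, $e_i$ for the coordinate vectors, $\one=(1,\ldots,1)$, and $\preceq$ for the coordinatewise order. A \emph{direction} is a nonzero $\theta\in\R^d_+$. For compact $\Gamma\subset\R^d$, let $s_\Gamma(x)=\max_{\theta\in\Gamma}\theta\cdot x$. If $\Gamma\subset\R^d_+$ contains a direction, $L(\Gamma)$ is the smallest nonzero number among $s_\Gamma(e_1),\ldots,s_\Gamma(e_d)$. A function $V$ is \emph{absolute} if $V(y)\le V(y')$ whenever $|y_i|\le|y_i'|$ for all $i$. A convex function that is even in each coordinate is absolute. Positive constants $c,C$ may change from line to line and never depend on $N$ or on the state.

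\section{Preliminaries}

This section describes the grid model and its risk value function.

\begin{defn}[Grid MDP]
Fix $d\ge2$, an integer $r\ge0$, and a finite set $Act$. Each action $\alpha$ has a step law $p_\alpha$ with finite support in $\mathbb{Z}^d$. The state space is $\mathcal{S}_N=\{0,\ldots,N\}^d$. Action $\alpha$ moves $x$ to $\Pi(x+\xi)$, where $\xi\sim p_\alpha$ and $\Pi$ clips each coordinate to $[0,N]$. The goal $G_r=\{0,\ldots,r\}^d$ is absorbing and cost-free. Every step taken outside it costs $1$.
\end{defn}

Let $\ell\ge1$ bound the lengths of all steps. We often use that $V(\Pi y)\le V(y)$ for absolute $V$.

\begin{defn}[One-Step Risk]
A coherent one-step risk measure is given in dual form by
$\sigma_\alpha(v)=\max_{q\in\Q_\alpha}\E_q\,v(\xi)$,
where $\Q_\alpha$ is a nonempty compact convex set of probability laws on the support of $p_\alpha$.
\end{defn}

At level $\varepsilon\in(0,1)$, CVaR~\cite{RU} and EVaR~\cite{AJ} are given, respectively, by
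\begin{align}
\sigma_\alpha(v)&=\inf_{t\in\R}\big\{t+\varepsilon^{-1}\E_{p_\alpha}(v-t)_+\big\},
&\Q_\alpha&=\{q: q\le p_\alpha/\varepsilon\},\label{eq:cvar}\\
\sigma_\alpha(v)&=\inf_{\zeta>0}\zeta^{-1}\log\big(\E_{p_\alpha}e^{\zeta v}/\varepsilon\big),
&\Q_\alpha&=\{q:\KL(q\|p_\alpha)\le\log(1/\varepsilon)\}.\label{eq:evar}
\end{align}

Define the drift operator
\[
\A V(x)=\min_{\alpha\in Act}\sigma_\alpha\big(V(\Pi(x+\xi))-V(x)\big).
\]
Value iteration starts from $J^0=0$ and sets $J^{k+1}=0$ on $G_r$ and $J^{k+1}=1+J^k+\A J^k$ elsewhere. The iterates increase to a limit $J$, written $J_r$ when the goal matters. By induction, $J_r(x)$ is nondecreasing in $x$ and nonincreasing in $r$. Its largest value is therefore the corner-to-corner cost
\[
T_N=J(N\one)\in[0,\infty].
\]
The iterate $J^k$ is the least $k$-stage nested risk~\cite[Theorem 2]{Rus}, so no policy has total risk below $J$. If $T_N<\infty$, continuity gives $\A J=-1$ off $G_r$, and a stationary policy attaining this minimum has total risk at most $J$. Thus $T_N$ is the optimal cost in the sense of~\cite{ADBA}.

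If obstacles make the step costs vary in $[\underline c,\bar c]\subset(0,\infty)$, as in the experiments of~\cite{ADBA}, the value lies between $\underline cJ$ and $\bar cJ$. All orders of growth and exponential rates below therefore hold for every layout of such obstacles.

\section{Problem Formulation}

\begin{problem}
Given the step laws, the risk measure, and the goal, determine the growth of $T_N$ as $N\to\infty$.
\end{problem}

The answer is expressed through the risk of one step in a given direction,
\[
h_\alpha(\theta)=\sigma_\alpha(\theta\cdot\xi),\qquad H(\theta)=\min_\alpha h_\alpha(\theta).
\]
Each $h_\alpha$ is convex and positively homogeneous, but $H$ need not be convex. We say that $\alpha$ \emph{progresses along} $\theta$ if every $q\in\Q_\alpha$ satisfies $\E_q\,\theta\cdot\xi\le0$ and $q(\theta\cdot\xi=0)<1$.

\begin{defn}[Regimes]
The model is
\begin{itemize}
\item \emph{ballistic} if $H(\theta)<0$ for every direction $\theta$;
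\item \emph{critical} if it is not ballistic, but along every direction some action progresses;
\item \emph{blocked} if, for some direction $\theta$, every $\Q_\alpha$ contains a law carried by $\{\theta\cdot\xi\ge0\}$;
\item \emph{trapping} otherwise.
\end{itemize}
\end{defn}

The four cases are mutually exclusive. For CVaR and EVaR they are separated by two explicit levels. Put $\phi(t)=(1+t)_+$ for CVaR and $\phi(t)=e^t$ for EVaR, and let
\[
\varepsilon_0=\max_\theta\min_\alpha\,p_\alpha(\theta\cdot\xi\ge0)\ \le\
\varepsilon_1=\max_\theta\min_\alpha\inf_{\zeta>0}\E_{p_\alpha}\phi(\zeta\,\theta\cdot\xi),
\]
with maxima over directions. The infimum is a buffered probability~\cite{MU} for CVaR and a Chernoff bound for EVaR. The next proposition is proved in the Appendix.

\begin{proposition}\label{prop:levels}
For CVaR or EVaR at level $\varepsilon\in(0,1)$, the model is blocked if and only if $\varepsilon\le\varepsilon_0$, and ballistic if and only if $\varepsilon>\varepsilon_1$. It is trapping for $\varepsilon_0<\varepsilon<\varepsilon_1$. At $\varepsilon=\varepsilon_1$ it is critical, provided that $p_\alpha(\theta\cdot\xi=0)<\varepsilon_1$ for every action and direction with $p_\alpha(\theta\cdot\xi>0)=0$.
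\end{proposition}

A very small goal may be unreachable for purely local reasons. The following assumption excludes this.

\begin{assum}[Accessible Goal]\label{as:goal}
There are an absolute norm $U$ and $\eta>0$ such that, for each $x\in\mathbb{Z}^d_+\setminus G_r$, some action $\alpha$ satisfies
$q\big(U((x+\xi)_+)\le U(x)-\eta\big)\ge\eta$ for all $q\in\Q_\alpha$.
\end{assum}

\begin{proposition}\label{prop:goal}
If the model is not blocked, Assumption~\ref{as:goal} holds for all sufficiently large $r$. It holds for every $r\ge0$ if, for each $i$, some action has $q(\xi\preceq-e_i)>0$ for all $q\in\Q_\alpha$.
\end{proposition}

\begin{proof}
For each unit direction $\theta$, some action has $q(\theta\cdot\xi<0)>0$ on the compact set $\Q_\alpha$. Hence there is $\eta>0$ such that $q(\theta'\cdot\xi\le-2\eta)\ge\eta$ for all $q\in\Q_\alpha$ and all $\theta'$ near $\theta$. A finite cover makes $\eta$ uniform. Take $U=|\cdot|$ and use $|x+\xi|=|x|+\xi\cdot x/|x|+O(1/|x|)$. For the second claim, take the $\ell_1$ norm.
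\end{proof}

\section{Growth of the Risk Value Function}

This section treats arbitrary coherent risk measures, using Lyapunov functions. Two subsets of $\R^d_+$ determine the constants:
\[
P=\{\theta: H(\theta)\ge-1\},\qquad
K=\Big\{\theta:\max_\alpha\min_{q\in\Q_\alpha}\E_q\,e^{-\theta\cdot\xi}\le1\Big\}.
\]
The set $K$ plays the role of the Lundberg exponent of ruin theory. By Jensen's inequality, $H\ge0$ on $K$.

\begin{lemma}\label{lem:K}
The set $K$ is closed and star-shaped about $0$. It contains a ray if the model is blocked, and it is compact otherwise. It equals $\{0\}$ if and only if the model is ballistic or critical.
\end{lemma}

\begin{proof}
The first claim follows from continuity and from the convexity of $t\mapsto\E_qe^{-t\theta\cdot\xi}$. It implies that $K$ is unbounded only if it contains a ray $\R_+\theta$. In that case, for each $\alpha$, any limit point as $t\to\infty$ of the laws witnessing $t\theta\in K$ is carried by $\{\theta\cdot\xi\ge0\}$. Conversely, such laws witness the entire ray.

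If $\alpha$ progresses along $\theta$, then $\E_qe^{-\theta\cdot\xi}>1-\E_q\theta\cdot\xi\ge1$ on $\Q_\alpha$, so $\theta\notin K$. If no action does, each $\Q_\alpha$ contains a law under which $\theta\cdot\xi$ vanishes or has positive mean. Then $t\theta\in K$ for small $t>0$.
\end{proof}

\begin{lemma}[Comparison]\label{lem:comp}
\textbf{(i)} Let $D\subset\mathcal{S}_N$ and $\Psi\ge0$. Suppose that $\A\Psi\le-1$ on $D\setminus G_r$, and that $\Psi\ge J$ at all one-step successors of $D$ outside $D$. Then $J\le\Psi$ on $D$.

\textbf{(ii)} If $T_N<\infty$ and $\A\Phi\ge-1$ off $G_r$, then $J\ge\Phi-\max_{G_r}\Phi$.

\textbf{(iii)} Let $\Gamma\subset\R^d_+$ be compact and contain a direction. Let $f:\R\to\R$ be nondecreasing and constant on $[NL(\Gamma),\infty)$, with
\[
\min_\alpha\sigma_\alpha\big(f(z+\theta\cdot\xi)-f(z)\big)\ge-1\quad\text{for all }\theta\in\Gamma,\ z\ge0.
\]
If $T_N<\infty$, then $J(x)\ge f(s_\Gamma(x))-f(s_\Gamma(r\one))$.
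\end{lemma}

\begin{proof}
\textbf{(i)} Induction gives $J^k\le\Psi$ on $D$ for every $k$.

\textbf{(ii)} Let $0<t<1$. At a maximum point of $t\Phi-J$ outside $G_r$, we would have $-t\le t\A\Phi\le\A J=-1$. So the maximum is attained in $G_r$. Let $t\to1$.

\textbf{(iii)} Put $\Phi=f\circ s_\Gamma$, and let $\theta$ attain $s_\Gamma(x)$. If $x_i+\xi_i>N$ for some $i$ with $s_\Gamma(e_i)>0$, then $\Phi(\Pi(x+\xi))=\max f$. Otherwise $\theta\cdot\Pi(x+\xi)\ge\theta\cdot(x+\xi)$. In both cases $\Phi(\Pi(x+\xi))\ge f(\theta\cdot x+\theta\cdot\xi)$, so (ii) applies.
\end{proof}

\begin{lemma}[Upper Estimates]\label{lem:upper}
\textbf{(i)} Let $V$ be a norm such that $\A(-e^{-V})\le-\kappa e^{-V}$ off $G_r$, with $\kappa>0$. Then $T_N\le\max_{\mathcal{S}_N}e^V/\kappa$. Moreover, for every state $x$,
\begin{equation}\label{eq:escape}
J(x)\le\max\big\{e^{V(x)+1}/\kappa,\ (1-e^{-V(x)}/2)M\big\},
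\end{equation}
where $M$ is the maximum of $J$ over the one-step successors of $\{V<V(x)+1\}$.

\textbf{(ii)} Under Assumption~\ref{as:goal}, $T_N\le e^{CN}$. For each $R\ge r$ there are $C,R'$ such that
$J_r\le J_R+C\big(1+J_R(R'\one)\big)$ for all $N\ge R'$.

\textbf{(iii)} Suppose that $H(\theta)<0$ for all directions with $\theta_i=0$. Then, for large $N$, $T_N\le CN+J(y)$ at a state $y=Ne_i+O(1)$.
\end{lemma}

\begin{proof}
\textbf{(i)} Apply Lemma~\ref{lem:comp}(i) to $\Psi=A(1-e^{-V})$. For the first claim, take $D=\mathcal{S}_N$ and $A=\max e^V/\kappa$. For the second, write $v=V(x)$ and take $D=\{V<v+1\}$ and $A=\max\{e^{v+1}/\kappa,\ M/(1-e^{-v-1})\}$. Then use $(1-e^{-v})/(1-e^{-v-1})\le1-e^{-v}/2$.

\textbf{(ii)} If $\eta e^{b\eta}\ge2$, then $V=bU$ satisfies the hypothesis of (i) with $\kappa=1$. This gives the first claim. Put $m=J_r(R\one)$. Lemma~\ref{lem:comp}(i) with $D=\mathcal{S}_N\setminus G_R$ gives $J_r\le J_R+m$. Therefore \eqref{eq:escape} at $x=R\one$ yields $m\le\max\{C,(1-c)(m+J_R(R'\one))\}$ for a fixed $R'$. Hence $m\le C(1+J_R(R'\one))$.

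\textbf{(iii)} Let $x'$ be $x$ with its $i$th coordinate set to zero. By compactness and Taylor expansion, $x\mapsto|x'|$ has drift at most $-c$ on $D=\{x:x'\notin G_R\}$, for a large fixed $R$. Let $y$ have $i$th coordinate $N$ and all other coordinates $R$. Every state outside $D$ satisfies $x\preceq y$. So Lemma~\ref{lem:comp}(i) applies to $\Psi(x)=|x'|/c+J(y)$.
\end{proof}

We can now describe all four regimes.

\begin{theorem}\label{thm:regimes}
Consider any coherent one-step risk measure. In (ii)--(iv), let Assumption~\ref{as:goal} hold.

\textbf{(i)} If the model is blocked, then $T_N=\infty$ for all large $N$.

\textbf{(ii)} If it is trapping, then $T_N=e^{\Theta(N)}$. If also $H(\theta)<0$ for every direction with a zero coordinate, then
\[
\lim_{N\to\infty}N^{-1}\log T_N=\min_i\max_{\theta\in K}\theta_i .
\]

\textbf{(iii)} If it is critical, then $cN^2\le T_N\le e^{o(N)}$ for large $N$.

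\textbf{(iv)} If it is ballistic, then $T_N=\Theta(N)$. As $|x|\to\infty$, uniformly in $N$, we have $J(x)\le s_P(x)+o(|x|)$, and $J(x)=s_P(x)+o(|x|)$ on the region $s_P(x)\le NL(P)$.
\end{theorem}

\begin{proof}
\emph{Lower bounds.} We may assume $T_N<\infty$ and use Lemma~\ref{lem:comp}(iii). Let $\Gamma\subset K$ be compact and contain a direction. Put $z_N=NL(\Gamma)$ and $f(z)=-\max\{e^{z_N-z},1\}$. For $\theta\in\Gamma$, each $\Q_\alpha$ contains a law with $\E_qf(z+\theta\cdot\xi)\ge-e^{z_N-z}-1\ge f(z)-1$. Hence
\begin{equation}\label{eq:explower}
T_N\ge\exp\big(NL(\Gamma)-s_\Gamma(r\one)\big)-1 .
\end{equation}
Taking $\Gamma=\{t\theta\}$ on a ray in $K$ and letting $t\to\infty$ proves (i). Taking $\Gamma=K$ gives the lower bounds in (ii). Indeed, under the additional hypothesis, all directions in $K$ are strictly positive, so that $L(K)=\min_is_K(e_i)$.

In (iii), take $\Gamma=\{\theta\}$ with $|\theta|=1$ and $H(\theta)=0$, and let $f(z)=-(NL(\Gamma)-z)_+^2/\ell^2$. Then $f(z+\theta\cdot\xi)-f(z)\ge f'(z)\,\theta\cdot\xi-1$, which gives $T_N\ge cN^2$.

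In (iv), take $\Gamma=P$ and $\tau\in(0,1)$. Let $\chi$ be smooth with $0\le\chi'\le1$, equal to the identity up to $(1-\tau)L(P)$, and constant after $L(P)$. For $f(z)=(1-\tau)N\chi(z/N)$, the minimum in Lemma~\ref{lem:comp}(iii) is at least $-(1-\tau)-O(1/N)$. For large $N$, this gives $J\ge(1-\tau)^2s_P-C$ on the stated region. In particular, $T_N\ge cN$.

\emph{Upper bounds.} For compact $\Gamma\subset\R^d_+$ containing $0$ and for $\tau>0$, there is an absolute norm $V$, smooth away from $0$, such that
\begin{equation}\label{eq:norm}
s_\Gamma(x)<V(x)\le s_\Gamma(x)+\tau|x|\quad\text{for }0\ne x\succeq0 .
\end{equation}
To construct it, approximate the norm $s_\Gamma(|x_1|,\ldots,|x_d|)+\tau|x|/2$ by the maximum of finitely many linear forms, closed under coordinate sign changes. Then replace the maximum by an $\ell_p$ norm with $p$ large and even. Since $\nabla V(x)\cdot x=V(x)$, the gradients of $V$ on $\R^d_+\setminus\{0\}$ form a compact subset of $\R^d_+\setminus\Gamma$. Also,
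\[
V(\Pi(x+\xi))-V(x)\le\nabla V(x)\cdot\xi+O(1/|x|).
\]

In (iv), take $\Gamma=P$. Then $\A V\le-1$ outside some fixed $G_R$, so $J_R\le V$. Lemma~\ref{lem:upper}(ii) gives $J\le V+C$, and $\tau$ is arbitrary.

In (ii) and (iii), take $\Gamma=K$. Then $V$ satisfies the hypothesis of Lemma~\ref{lem:upper}(i) for some fixed goal $G_R$. Put $T=J_R(N\one)$. By Lemma~\ref{lem:upper}, $T_N\le C(1+T)$ and $T\le Ce^{V(N\one)}$. By \eqref{eq:norm}, this gives $T_N\le e^{O(N)}$ in (ii) and $T_N\le e^{o(N)}$ in (iii), where $K=\{0\}$. Under the additional hypothesis of (ii), Lemma~\ref{lem:upper}(iii) and \eqref{eq:escape} give, for each $i$,
\[
T\le CN+\max\{Ce^{v},(1-e^{-v}/2)T\},\qquad v=NV(e_i)+O(1).
\]
Thus $T\le CNe^{v}$. Since $V(e_i)\le s_K(e_i)+\tau$, the limit follows.
\end{proof}

Note that $J^k\le k$. In the trapping regime, value iteration from zero therefore needs exponentially many sweeps to come within a constant factor of $T_N$.

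\section{The Critical Regime}

Theorem~\ref{thm:regimes}(iii) leaves a wide gap. In this section we close it for EVaR and show that no single exponent can close it for CVaR.

\subsection{Quadratic Growth for EVaR}

\begin{assum}[Spanning Noise]\label{as:span}
The risk measure is EVaR at a level $\varepsilon\in(0,1)$, and the support of each $p_\alpha$ linearly spans $\R^d$.
\end{assum}

We use the following standard property of EVaR.

\begin{lemma}\label{lem:tilt}
Suppose that $\sigma_\alpha(v)=0$ and that $v$ takes a positive value on the support of $p_\alpha$. Then the infimum in \eqref{eq:evar} is attained at some $\zeta>0$, and $p_\alpha e^{\zeta v}/\varepsilon$ is the only $q\in\Q_\alpha$ with $\E_qv=0$.
\end{lemma}

\begin{proof}
The expression in \eqref{eq:evar} tends to $\infty$ as $\zeta\to0$ and to $\max v>0$ as $\zeta\to\infty$. So the infimum is attained, and $\tilde q=p_\alpha e^{\zeta v}/\varepsilon$ is a probability law. Any $q\in\Q_\alpha$ with $\E_qv=0$ has $\KL(q\|\tilde q)=\KL(q\|p_\alpha)+\log\varepsilon\le0$, so $q=\tilde q$.
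\end{proof}

Call a direction \emph{critical} if $H(\theta)=0$. The next lemma is the reason for the universal exponent: the adversary can stall the rover along only finitely many rays, and $H$ has a sharp peak at each of them.

\begin{lemma}[Sharp Peaks]\label{lem:peak}
Let the model be critical and let Assumption~\ref{as:span} hold. Then the critical directions form finitely many rays. If $\delta(v)$ denotes the distance from $v$ to their union, then $H(v)\le-c\,\delta(v)$ for all $v\succeq0$.
\end{lemma}

\begin{proof}
Let $\theta,\theta'$ be linearly independent directions. Suppose that $h_\alpha(\theta)=0$ and that $\alpha$ progresses along $\theta'$. We claim that
\begin{equation}\label{eq:strict}
h_\alpha(\theta+\theta')<0 .
\end{equation}
Otherwise, some $q\in\Q_\alpha$ has $\E_q\theta\cdot\xi=\E_q\theta'\cdot\xi=0$, and $h_\alpha(\theta')=0$. By progress, $\theta'\cdot\xi$ takes a positive value. Lemma~\ref{lem:tilt} gives $q=p_\alpha e^{\zeta'\theta'\cdot\xi}/\varepsilon$, so $q$ has full support. By Assumption~\ref{as:span}, $\theta\cdot\xi$ is not identically zero, so it too takes a positive value. Hence also $q=p_\alpha e^{\zeta\theta\cdot\xi}/\varepsilon$. The spanning property now forces $\zeta\theta=\zeta'\theta'$, a contradiction.

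By homogeneity, it suffices to work on the unit simplex $\Sigma$. Let $\theta\in\Sigma$ be critical, and let $H_\theta$ be the minimum of those $h_\alpha$ that vanish at $\theta$. Choose $t>0$ so small that all other $h_\alpha$ are positive on the closed ball of radius $t$ about $\theta$, and that within this ball $\Sigma$ coincides with a cone with apex $\theta$.

Let $\theta'\in\Sigma$ be at distance $t$ from $\theta$. An action progressing along $\theta'$ must have $h_\alpha(\theta)=0$, so $H_\theta((\theta+\theta')/2)<0$ by \eqref{eq:strict}. By compactness, $H_\theta\le-c$ at all points of $\Sigma$ at distance $t/2$ from $\theta$. Convexity of each $h_\alpha$ then gives
\[
H(v)\le H_\theta(v)\le-(2c/t)|v-\theta|\quad\text{for }v\in\Sigma,\ |v-\theta|\le t/2 .
\]
The zeros of $H$ in $\Sigma$ are thus isolated, hence finite in number. Away from them, $H$ is bounded above by a negative constant.
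\end{proof}

A Lyapunov function must now have almost flat level sets wherever their normal is critical, since there is no negative drift there to offset curvature. A soft maximum has this property. Let $\Gamma$ be a finite set of unit vectors that spans $\R^d$ and is closed under coordinate sign changes. For $\beta\in(0,1]$, put
\[
W(x)=\frac1\beta\log\sum_{\theta\in\Gamma}e^{\beta\theta\cdot x},\quad
w_\theta=e^{\beta(\theta\cdot x-W(x))},\quad
v=\nabla W(x)=\sum_\theta w_\theta\theta,\quad
\omega=1-\max_\theta w_\theta .
\]
The function $W$ is absolute and $1$-Lipschitz, and $c|x|\le s_\Gamma(x)\le W(x)\le s_\Gamma(x)+\beta^{-1}\log|\Gamma|$.

\begin{lemma}\label{lem:soft}
There are $c,C$ independent of $\beta$ such that, for $|\xi|\le\ell$ and all $|x|$ larger than a constant depending on $\beta$,
\[
|W(x+\xi)-W(x)-v\cdot\xi|\le C\beta\omega,\qquad c\le|v|\le1,\qquad
\omega\le C\dist(v,\R\Gamma)+Ce^{-c\beta|x|}.
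\]
Here $\R\Gamma$ is the union of the lines $\R\theta$, $\theta\in\Gamma$.
\end{lemma}

\begin{proof}
The Hessian of $W$ is $\beta$ times the covariance of $\theta$ under $w$, so its norm is at most $4\beta\omega$. Between $x$ and $x+\xi$, each weight changes by a factor of at most $e^{2\ell}$, and hence so does $\omega$. This proves the first bound. The second follows from $v\cdot x\ge W(x)-W(0)$.

For the third, choose $\eta>0$ such that $|\theta\cdot\theta_0|\le1-2\eta$ whenever $\theta,\theta_0\in\Gamma$ and $\theta\ne\pm\theta_0$. Fix any $\theta_0\in\Gamma$, and put $y=x/s_\Gamma(x)$ and $n=y-(y\cdot\theta_0)\theta_0$. Then $n\perp\theta_0$, $|n|\le C$, and $|y\cdot\theta|\le1$ on $\Gamma$.

Call $\theta$ \emph{light} if $y\cdot\theta<1-\eta$. The light vectors have total weight at most $\bar w=|\Gamma|e^{-\beta\eta s_\Gamma(x)}$ and satisfy $n\cdot\theta\ge-2$. At least one of $\pm\theta_0$ is light. So the non-light vectors other than $\pm\theta_0$ have total weight at least $\omega-\bar w$, and each satisfies $n\cdot\theta\ge\eta$. Therefore
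\[
C\dist(v,\R\theta_0)\ge n\cdot v\ge\eta(\omega-\bar w)-2\bar w .\qedhere
\]
\end{proof}

We allow the level to vary as $\varepsilon_N=\varepsilon e^{-\lambda/N}$, with $\lambda\in\R$ fixed. In Theorems~\ref{thm:quadratic} and~\ref{thm:window}, the symbols $J$, $T_N$, $\A$, and $\sigma^N_\alpha$ refer to level $\varepsilon_N$. The regime, the assumptions, and $\sigma_\alpha,h_\alpha,H$ refer to level $\varepsilon$. Mixing a law with $p_\alpha$ and using convexity of $\KL$ shows that the two sets $\Q_\alpha$ are at Hausdorff distance $O(1/N)$. Hence, for every function $y$ of the step,
\begin{equation}\label{eq:perturb}
|\sigma^N_\alpha(y)-\sigma_\alpha(y)|\le C\max|y|/N ,
\end{equation}
and the constants in Lemma~\ref{lem:upper}(ii),(iii) can be chosen uniformly for large $N$.

\begin{theorem}\label{thm:quadratic}
Let the model be critical and let Assumptions~\ref{as:goal} and~\ref{as:span} hold. Then, for every fixed $\lambda$ and all large $N$,
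\[
J(x)\le CN(1+|x|)\quad\text{on }\mathcal{S}_N .
\]
In particular, $T_N=\Theta(N^2)$ at level $\varepsilon$.
\end{theorem}

\begin{proof}
We first show that there is $\kappa>0$ such that, for all $a\in[0,1]$ and all $v\succeq0$ with $c\le|v|\le1$,
\begin{equation}\label{eq:key}
\min_\alpha\sigma_\alpha\big(v\cdot\xi-a(v\cdot\xi)^2\big)\le-\kappa\big(a+\delta(v)\big).
\end{equation}
Let $\eta>0$ be small, and suppose that $\delta(v)\le\eta a$. The nearest point $v^\circ$ on a critical ray then has $c/2\le|v^\circ|\le1$. Take an action progressing along $v^\circ$. There are finitely many critical rays and $\Q_\alpha$ is compact, so $\E_q(v^\circ\cdot\xi)^2\ge c'>0$ on $\Q_\alpha$, with $c'$ independent of $\eta$. The left side of \eqref{eq:key} is thus at most $-c'a+C\delta(v)\le-c'a/2$. If instead $\delta(v)>\eta a$, drop the quadratic term and use Lemma~\ref{lem:peak}. This proves \eqref{eq:key}.

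Let $\Gamma$ consist of all sign changes of the unit critical directions and of $e_1,\ldots,e_d$. Put $\Psi=f(W)$, where
\[
f(0)=0,\qquad f'(z)=N\big(e^{-Bz/N}+e^{-\gamma z}\big),
\]
and the constants $B$ and $\gamma\le1/\ell$ are chosen below. Take $N\ge B/\gamma$. Over a distance $\ell$, both $f'$ and $f''$ change by a factor of at most $e$. With $z=W(x)$ and $a=-f''(z)/(2ef'(z))\in(0,1]$, Lemma~\ref{lem:soft} gives
\[
\Psi(\Pi(x+\xi))-\Psi(x)\le f'(z)\big[v\cdot\xi-a(v\cdot\xi)^2+C\beta\omega\big]
\]
for large $|x|$. Since $\dist(v,\R\Gamma)\le\delta(v)$, the same lemma, \eqref{eq:perturb}, and \eqref{eq:key} yield
\[
\A\Psi(x)\le f'(z)\big[-\kappa a-\kappa\delta(v)+C\beta\delta(v)+Ce^{-c\beta|x|}+C/N\big].
\]
The number $2ea$ is a weighted average of $B/N$ and $\gamma$, and
\[
2ea\ge\max\{B/N,\ \gamma e^{-\gamma z}/2\}.
\]
Choose $\beta\le\kappa/C$, then $\gamma<c\beta$, and then $B$ so large that $C/N\le\kappa a/4$. As $z\le|x|+\beta^{-1}\log|\Gamma|$, we also have $Ce^{-c\beta|x|}\le\kappa a/4$ outside some fixed $G_R$. There,
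\[
\A\Psi\le-\frac{\kappa a}{2}f'(z)=\frac{\kappa}{4e}f''(z)\le-\frac{\kappa B}{4e}e^{-Bz/N}\le-c ,
\]
because $z=O(N)$. Lemma~\ref{lem:comp}(i) gives $J_R\le\Psi/c\le2NW/c$, and Lemma~\ref{lem:upper}(ii) transfers the bound to $J_r$. The lower bound on $T_N$ is Theorem~\ref{thm:regimes}(iii).
\end{proof}

Together with Theorem~\ref{thm:regimes} and Proposition~\ref{prop:goal}, this completes the classification for EVaR with spanning noise. For every sufficiently large fixed goal, the cost is $\Theta(N)$, $\Theta(N^2)$, $e^{\Theta(N)}$, or infinite.

\subsection{The Scaling Limit for EVaR}

We next compute the limit of $J/N^2$ under a nondegeneracy condition.

\begin{assum}[Single Critical Direction]\label{as:single}
There is exactly one critical ray $\R_+\theta$, and $L=\min_i\theta_i>0$. For every \emph{active} action, meaning one with $h_\alpha(\theta)=0$, we have $p_\alpha(\theta\cdot\xi>0)>0$.
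\end{assum}

For active $\alpha$, let $\zeta_\alpha$ and $q_\alpha$ be given by Lemma~\ref{lem:tilt} for $v=\theta\cdot\xi$, and set
\[
m_\alpha=\E_{q_\alpha}\xi,\qquad a_\alpha=\tfrac12\E_{q_\alpha}(\theta\cdot\xi)^2,\qquad b_\alpha=1/\zeta_\alpha .
\]
Note that $\theta\cdot m_\alpha=0$. The first-order condition in \eqref{eq:evar} says that the tilted law has relative entropy $\log(1/\varepsilon)$. The $\zeta$-derivative of this entropy is $\zeta$ times the tilted variance of $v$, which is positive. The implicit function and envelope theorems therefore give, uniformly over bounded functions $y$,
\begin{equation}\label{eq:expand}
N\sigma^N_\alpha(\theta\cdot\xi+y/N)=\E_{q_\alpha}y+\lambda b_\alpha+o(1).
\end{equation}

Let $\Lambda$ be the set of probability vectors $\mu$ on the active actions with $\sum\mu_\alpha m_\alpha=0$. It is nonempty: $H\le0$ near $\theta$ and $\nabla h_\alpha(\theta)=m_\alpha$, so no hyperplane strictly separates $0$ from the $m_\alpha$. Write $a_\mu=\sum\mu_\alpha a_\alpha$ and $b_\mu=\sum\mu_\alpha b_\alpha$, and let $u$ solve
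\begin{equation}\label{eq:ode}
u'=\min_{\mu\in\Lambda}\frac{1+\lambda b_\mu u}{a_\mu},\qquad u(0)=0 .
\end{equation}
The right side is Lipschitz in $u$ and positive at $0$. So $u$ exists globally and $u'>0$.

\begin{theorem}\label{thm:window}
Let the model be critical and let Assumptions~\ref{as:goal}--\ref{as:single} hold. Then, at level $\varepsilon e^{-\lambda/N}$,
\[
\max_{x\in\mathcal{S}_N}\Big|\frac{J(x)}{N^2}-F\Big(\frac{\theta\cdot x}{N}\Big)\Big|\to0,\qquad
F(z)=\int_0^{\min\{z,L\}}u(L-t)\,dt .
\]
In particular, if $\Lambda=\{\mu\}$, then
\[
\frac{T_N}{N^2}\to\frac{L^2}{a_\mu}\cdot\frac{e^s-1-s}{s^2},\qquad s=\frac{\lambda b_\mu L}{a_\mu},
\]
where the last factor is $1/2$ at $s=0$.
\end{theorem}

\begin{proof}
The statement is invariant under rescaling $\theta$, so let $|\theta|=1$. Put $\mathcal{L}f=\min_{\mu\in\Lambda}(a_\mu f''+\lambda b_\mu f')$, and fix a small $\tau>0$.

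\emph{Upper bound.} Let $f(0)=0$ and $f'(z)=(1+\tau)u((L+2\tau-z)_+)$. On $[0,L+\tau]$ we have $f'\ge c$ and $\mathcal{L}f=-(1+\tau)$. Define $W$ using the set $\Gamma$ of sign changes of $\theta$. For $x\succeq0$ the largest weight is $w_\theta$, so $|v-\theta|\le2\omega$ and $W(x)=\theta\cdot x+O(1/\beta)$. Put
\[
\Psi_0=N^2f(W/N),\qquad D=\{x\in\mathcal{S}_N:\tau N<W(x)<(L+\tau)N\}.
\]
We claim that $\A\Psi_0\le-1$ on $D$ for small $\beta$ and large $N$. Clipping only decreases $\Psi_0$. With $z=W(x)/N$, Lemma~\ref{lem:soft} gives
\[
\Psi_0(x+\xi)-\Psi_0(x)=Nf'(z)\big(v\cdot\xi+O(\beta\omega)\big)+\tfrac12f''(z)\big(\theta\cdot\xi+O(\omega)\big)^2+o(1).
\]
Lemmas~\ref{lem:peak} and~\ref{lem:soft} give $H(v)\le-c\omega+o(1/N)$ on $D$. By \eqref{eq:perturb}, for all small $\beta$ we get $\A\Psi_0\le-cN\omega+C$, with $c,C$ independent of $\beta$. The claim thus holds where $N\omega\ge M_0$, for some $M_0$ independent of $\beta$.

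Where $N\omega<M_0$, the vector $g=N(v-\theta)$ is bounded. By \eqref{eq:expand}, the risk of the increment under an active action is
\[
f'\,m_\alpha\cdot g+a_\alpha f''+\lambda b_\alpha f'+O(\beta M_0)+o(1).
\]
Average over the $\mu\in\Lambda$ that attains $\mathcal{L}f$. The terms in $g$ cancel, leaving $-(1+\tau)+O(\beta M_0)+o(1)$. A minimum is at most an average, so the claim follows for small $\beta$.

By Theorem~\ref{thm:quadratic}, $J\le C_0\tau N^2$ on $\{W\le\tau N\}$ for large $N$, with $C_0$ independent of $\tau$ and $\beta$. Set
\[
\Psi=t\Psi_0+C_0\tau N^2,\qquad t=\max\Big\{1,\frac{T_N-C_0\tau N^2}{N^2f(L+\tau)}\Big\}.
\]
Then $\Psi\ge J$ outside $D$, and hence everywhere by Lemma~\ref{lem:comp}(i). Lemma~\ref{lem:upper}(iii), applied to an index with $\theta_i=L$, gives
\[
T_N\le CN+tN^2\big(f(L)+o(1)\big)+C_0\tau N^2 .
\]
If $t>1$, this says $tN^2(f(L+\tau)-f(L)-o(1))\le CN$, which fails for large $N$. So $t=1$. Letting $N\to\infty$ and then $\tau\to0$ proves the upper bound.

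\emph{Lower bound.} We add a corrector, as in the perturbed test function method~\cite{Eva}. Let $\chi$ be smooth, with $\chi=0$ on $(-\infty,0]$, $0<\chi'\le1$ on $(0,\infty)$, and $\chi(t)\ge t-\tau$. Now define
\[
f(0)=0,\qquad f'(z)=(1-\tau)\,u\big(\chi(L-\tau-z)\big).
\]
This $f$ is $C^2$, has $f'>0$ before $L-\tau$, and is constant afterwards. By \eqref{eq:ode}, $\mathcal{L}f\ge-(1-\tau)$. Linear programming duality gives
\[
\mathcal{L}f(z)=\max_{g\in\R^d}\min_{\alpha\text{ active}}\big(a_\alpha f''(z)+\lambda b_\alpha f'(z)+m_\alpha\cdot g\big).
\]
Choose $z_1<z_2<z_3<L-\tau$, with $z_1$ so close to $L-\tau$ that $f'+|f''|$ is as small as needed on $[z_1,\infty)$. The inequalities
\begin{equation}\label{eq:corrector}
a_\alpha f''(z)+\lambda b_\alpha f'(z)+m_\alpha\cdot g>-1+\tau/2\quad\text{for all active }\alpha
\end{equation}
are open in $z$ and convex in $g$. They are solvable at every $z$, and $g=0$ solves them for $z\ge z_1$. A partition of unity gives a smooth solution $g(z)$ that vanishes for $z\ge z_2$. Put
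\[
\Phi(x)=N^2f(z)+g(z)\cdot x,\qquad z=\theta\cdot x/N .
\]

For large $N$, clipping does not decrease $\Phi$ on $[-\ell,N+\ell]^d$. Indeed, if a coordinate of $y$ exceeds $N$, then both $y$ and $\Pi y$ lie in the region $z\ge L-\tau$, where $\Phi$ is constant. Otherwise $\Pi y\succeq y$, and $\Phi$ is coordinatewise nondecreasing. This is because $\nabla\Phi=Nf'\theta+O(1)$ with $f'\ge c$ for $z\le z_2$, and $\nabla\Phi=Nf'\theta$ for $z\ge z_2$.

It remains to bound the risk of
\[
\Phi(x+\xi)-\Phi(x)=Nf'\,\theta\cdot\xi+\tfrac12f''(\theta\cdot\xi)^2+g\cdot\xi+(g'\cdot x/N)\,\theta\cdot\xi+o(1).
\]
If $z\le z_3$, this risk tends to $+\infty$ under inactive actions. Under active actions it is at least $-1$ for large $N$, by \eqref{eq:expand}, \eqref{eq:corrector}, and $\theta\cdot m_\alpha=0$. If $z\ge z_3$, the terms in $g$ vanish. Then $h_\alpha(\theta)\ge0$ and \eqref{eq:perturb} bound the risk below by $-C(f'+|f''|)-o(1)\ge-1$.

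Hence $\A\Phi\ge-1$. As $\Phi=O(N)$ on $G_r$, Lemma~\ref{lem:comp}(ii) gives $J(x)\ge N^2f(z)-O(N)$. Let $N\to\infty$ and then $\tau\to0$.
\end{proof}

\subsection{Arbitrary Exponents for CVaR}

Lemma~\ref{lem:peak} fails for CVaR, whose adversary can stall the rover in all directions with a single law. We use this to embed a driftless reflected walk. The wedge harmonic function below and its exponent are classical~\cite{VW,AIM,PW}.

\begin{theorem}\label{thm:cvar}
For every $\varepsilon\in(0,1)$ and every real $k>2$, there is a planar model with one action, steps $\{\pm1\}^2$, and a single goal cell, which is critical for CVaR at level $\varepsilon$ and has $T_N=\Theta(N^k)$.
\end{theorem}

\begin{proof}
Put $\varphi=\pi/k$. Let $\nu$ be the law on $\{\pm1\}^2$ with mean zero and $\E_\nu\xi_1\xi_2=-\cos\varphi$. Let $p$ be $\varepsilon\nu$ plus a mass $1-\varepsilon$ at $(-1,-1)$. Then $\nu\in\Q$, and every $q\in\Q$ satisfies $q\le\nu$ away from $(-1,-1)$. Hence $\sigma(v)=\E_\nu v$ for nondecreasing $v$, and $q(-1,-1)>0$ on $\Q$. So the model is critical, and Assumption~\ref{as:goal} holds with $r=0$. Since the value iterates are nondecreasing, we may replace $\Q$ by $\{\nu\}$.

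For $y\in\R^2_+\setminus\{0\}$, put $Z=y_1e^{-\mathrm{i}\varphi/2}+y_2e^{\mathrm{i}\varphi/2}$ and $Y=\operatorname{Re}Z^{2-k}$. As $|\arg Z|\le\varphi/2$, we have $Y>0$. Since $\E_\nu Z(\xi)^2=0$, the function $Y$ is harmonic for the covariance of $\nu$. Also,
\[
\partial_1Y=-(k-2)|Z|^{1-k}\cos\big((k-1)\arg Z+\varphi/2\big)\le0 ,
\]
with equality when $y_1=0$. The same holds for the second coordinate. Extend $V=Y^{-1/(k-2)}$ evenly in each coordinate. Then $V$ is absolute and homogeneous of degree one, and it has locally Lipschitz second derivatives away from $0$.

Use the coordinates $y=x+\one/2$. Clipping at $0$ is then an exact reflection and leaves $V$ unchanged. Suppose that $f'(t)=t^{1-k}\psi(t)$. Taylor expansion and the harmonicity of $V^{2-k}$ give, for large $t=V(y)$,
\begin{equation}\label{eq:wedge}
\E_\nu f(V(y+\xi))-f(t)=s(y)\,t^{1-k}\psi'(t)+O\big(t^{-1-k}\|\psi\|_t\big).
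\end{equation}
Here $s(y)=\frac12\E_\nu(\nabla V(y)\cdot\xi)^2\in[c,C]$, and $\|\psi\|_t$ is the maximum of $|\psi|+t|\psi'|+t^2|\psi''|$ within a bounded distance of $t$.

For the upper bound, take $\psi=A(1+t^{-1/2})-t^k$ with $A=(CN)^k$, where $CN$ exceeds all relevant values of $t$. Then $f$ is increasing, and \eqref{eq:wedge} equals
\[
-s(y)\big(At^{-k-1/2}/2+k\big)+O(At^{-k-1})\le-c
\]
outside a fixed $G_R$. Normalize $f$ to vanish at $V(\one/2)$. Since $k>2$, we have $0\le f\le CA$. Lemmas~\ref{lem:comp}(i) and~\ref{lem:upper}(ii) give $T_N\le CN^k$.

For the lower bound, take $\psi=N^k(1-t^{-1/2})_+\,\chi(t/N)$. Here $\chi\ge0$ is smooth, equals $1$ on $[0,c_0]$, and vanishes after $2c_0<V(e_1)$. Then $f(V)$ is constant near the far walls. Outside a fixed $G_R$, expression \eqref{eq:wedge} is nonnegative for $t\le c_0N/2$ and is $O(1)$ for larger $t$. Lemma~\ref{lem:comp}(ii), applied to $f(V)/C$, gives $T_N\ge J_R(N\one)\ge cN^k$.
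\end{proof}

By Proposition~\ref{prop:levels} and Theorem~\ref{thm:quadratic}, each of these same models has cost $\Theta(N^2)$ at its critical EVaR level.

\section{A Rover Example}

We apply the results to the slip model of~\cite{RN}, including the two confidence levels used in~\cite{ADBA}. The actions are $\mathsf{E},\mathsf{W},\mathsf{N},\mathsf{S}$. The rover takes the intended unit step with probability $0.8$ and each perpendicular unit step with probability $0.1$. The goal is a single cell.

By symmetry, it suffices to consider $\theta=(1,t)$ with $0\le t\le1$. One finds $\varepsilon_0=0.2$, attained at $t=0$. For $\varepsilon>0.2$, Proposition~\ref{prop:goal} gives Assumption~\ref{as:goal}. Let $\bar q$ be the largest probability that the adversary can give to an event of probability $0.1$. For CVaR, $\bar q=0.1/\varepsilon$. For EVaR, $\bar q>0.1$ solves
\[
\bar q\log\frac{\bar q}{0.1}+(1-\bar q)\log\frac{1-\bar q}{0.9}=\log\frac1\varepsilon .
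\]
The function $h_{\mathsf W}(1,\cdot)$ is even and convex, so $H(1,t)\le h_{\mathsf W}(1,1)=H(1,1)=2\bar q-1$. The model is therefore ballistic exactly when $\bar q<1/2$. In that case $P$ lies in the square $[0,1/(1-2\bar q)]^2$ and contains its far corner, so $s_P(x)=(x_1+x_2)/(1-2\bar q)$. We obtain $\varepsilon_1=0.2$ for CVaR and $\varepsilon_1=0.6$ for EVaR. Table~\ref{tab} summarizes the results.

\begin{table}[h]
\centering
\caption{Asymptotic cost of the rover. The linear entries hold for $x_1+x_2\le N$.}\label{tab}
\begin{tabular}{ccc}\toprule
$\varepsilon$ & CVaR & EVaR\\\midrule
$0.7$ & $J\sim1.4\,(x_1+x_2)$ & $J\sim(6.63\ldots)(x_1+x_2)$\\
$0.6$ & $J\sim1.5\,(x_1+x_2)$ & $T_N\sim N^2$\\
$0.3$ & $J\sim3\,(x_1+x_2)$ & $T_N=(3.06\ldots)^{N+o(N)}$\\
$\le0.2$ & $T_N=\infty$ & $T_N=\infty$\\\bottomrule
\end{tabular}
\end{table}

For EVaR at level $0.6$, the only critical ray is that of $(1,1)$, because $0.8/3+0.2\cosh(t\log3)<0.6$ for $t<1$. The active actions are $\mathsf W$ and $\mathsf S$, with $a_\alpha=1/2$, $\zeta_\alpha=\log3$, and $m_{\mathsf W}=-m_{\mathsf S}=(-4/9,4/9)$. At level $0.6\,e^{-\lambda/N}$, Theorem~\ref{thm:window} gives
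\[
T_N/N^2\to2(e^s-1-s)/s^2,\qquad s=2\lambda/\log3 .
\]

For EVaR at level $0.3$, put $\varrho=\bar q/(1-\bar q)\approx3.064$. Since $\xi_1+\xi_2=\pm1$, the diagonal of $K$ ends at $(\log\varrho)\one$. We show that no point of $K$ has a larger coordinate. If $\theta\in K$, then $\sigma_{\mathsf W}(1-e^{-\theta\cdot\xi})\ge0$. With $y_i=e^{\theta_i}$, this means that
\[
0.8\,e^{\zeta(1-y_1)}+0.1\,e^{\zeta(1-y_2)}+0.1\,e^{\zeta(1-1/y_2)}\ge0.3\quad\text{for all }\zeta>0 .
\]
By Lemma~\ref{lem:tilt}, equality holds at $y_1=y_2=\varrho$ for $\zeta=\log(9\varrho)/(\varrho-1/\varrho)\approx1.21$. For $\zeta\ge1$, the left side is strictly increasing in $y_2\ge1$, because $y-1/y>2\log y$ for $y>1$. Hence $(\log\varrho,\theta_2)\notin K$ when $\theta_2<\log\varrho$. By symmetry and Lemma~\ref{lem:K}, $K\subset[0,\log\varrho]^2$.

As $H(e_i)<0$, Theorem~\ref{thm:regimes}(ii) gives the rate in Table~\ref{tab}. The effect is already large on small maps: \eqref{eq:explower} gives $T_N\ge\varrho^N-1$, which exceeds $23{,}000$ on an obstacle-free $10\times10$ grid.

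\section{Conclusions}

We determined how nested coherent risk accumulates across a large grid. CVaR and EVaR become infinite at the same confidence level, but above that level one can be linear while the other is exponential. On large maps, the level should therefore be compared with $\varepsilon_1$, which depends only on the step laws. At criticality, EVaR with spanning noise always grows quadratically, whereas CVaR realizes every exponent above two.

Our exact constants require the stated nondegeneracy conditions, and for a general critical CVaR model we prove only $cN^2\le T_N\le e^{o(N)}$. Classifying that case remains open, as does the extension to interior goals and to terrain-dependent step laws.

\section*{Appendix}

Here we prove Proposition~\ref{prop:levels}.

For both CVaR and EVaR, $\Q_\alpha$ contains a law carried by a set $A$ if and only if $p_\alpha(A)\ge\varepsilon$. In that case it contains $p_\alpha(\cdot\mid A)$. For CVaR this is immediate. For EVaR, a law carried by $A$ has $\KL(q\|p_\alpha)\ge-\log p_\alpha(A)$, with equality for the conditional law. This proves the statement about $\varepsilon_0$.

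Next, $\sigma_\alpha(v)<0$ if and only if $\E_{p_\alpha}\phi(\zeta v)<\varepsilon$ for some $\zeta>0$. For EVaR this follows from \eqref{eq:evar}. For CVaR, a negative value in \eqref{eq:cvar} requires $t<0$, and we substitute $\zeta=-1/t$. The function maximized in the definition of $\varepsilon_1$ is upper semicontinuous and scale invariant, so its maximum is attained. Hence the model is ballistic if and only if $\varepsilon>\varepsilon_1$.

Now let $\varepsilon<\varepsilon'<\varepsilon_1$, and let $\theta$ attain $\varepsilon_1$. At level $\varepsilon'$, every $\Q_\alpha$ contains a law $q$ with $\E_q\theta\cdot\xi\ge0$. If $\theta\cdot\xi$ takes a positive value, mixing $q$ with a small mass at that step gives a law with positive mean that is admissible at level $\varepsilon$. Otherwise $q$ is carried by $\{\theta\cdot\xi=0\}$. So no action progresses along $\theta$ at level $\varepsilon$, and the model is trapping unless it is blocked.

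Finally, let $\varepsilon=\varepsilon_1<1$. Continuity in the level gives $H\le0$. Given a direction $\theta$, choose $\alpha$ with $h_\alpha(\theta)\le0$. Suppose that some $q\in\Q_\alpha$ is carried by $\{\theta\cdot\xi=0\}$. Then $p_\alpha(\theta\cdot\xi=0)\ge\varepsilon_1$, so by hypothesis $p_\alpha(\theta\cdot\xi>0)>0$. But then $p_\alpha(\cdot\mid\theta\cdot\xi\ge0)$ belongs to $\Q_\alpha$ and gives $\theta\cdot\xi$ a positive mean, a contradiction. Thus $\alpha$ progresses along $\theta$, and the model is critical. \qed

\end{document}
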